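# Grounded World Views Reconcile Epistemic Splitting with Knowledge Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attempts to remove self-supported world views from Gelfond's original semantics (G91) have followed two lines. One led to the semantics G11, K15 and S17, the last of which minimises knowledge, but all three violate epistemic splitting. The other led to Founded Autoepistemic Equilibrium Logic (FAEEL), which satisfies splitting and foundedness but does not minimise knowledge. We show that, for propositional programs with unnested subjective literals in rule bodies, these requirements can be met together. We define *grounded* world views and prove that they satisfy splitting, foundedness and knowledge minimality, and that they are accepted by all five semantics above. They are also canonical: a world view is grounded exactly when K15, or equivalently S17, accepts it however its subjective literals are redirected among identical copies of the program. The same test turns the five semantics into a chain of four, all of which satisfy splitting. For finite programs, grounded world views generalise the consistent extensions of Reiter's default logic, and deciding their existence has the same complexity as in G91. A variant keeps splitting, foundedness and minimality and is also reflexive.

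**Keywords:** Answer Set Programming, Epistemic Specifications, Epistemic Logic Programs

## 1 Introduction

*Epistemic logic programs* (Gelfond 1991) are disjunctive programs whose rules may ask whether a literal $l$ holds in all stable models ($\mathbf K l$) or in at least one ($\mathbf M l$). They are interpreted by *world views*, sets of stable models that reproduce the answers assumed for these queries. In the original semantics (G91), an answer may justify itself. The rule

$$a\leftarrow \mathbf K a \tag{1}$$

has the world view $[\{a\}]$ besides the expected $[\emptyset]$. Similarly, the rule

$$a\leftarrow \mathbf M a \tag{2}$$

has, besides $[\{a\}]$, the world view $[\emptyset]$, in which $a$ is impossible only because it was assumed to be. These are known as the problems of recursion through $\mathbf K$ and through $\mathbf M$.

One line of work addressed them by changing the reduct (G11, Gelfond 2011; K15, Kahl et al. 2015) and by selecting the world views with minimal knowledge (S17, Shen and Eiter 2016). K15 and S17 give a single world view to each of (1) and (2). However, none of these three semantics satisfies *epistemic splitting* (Cabalar et al. 2019b), the property that lets a program be evaluated layer by layer.

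A second line formalised the absence of self-support as *foundedness* and defined FAEEL, whose world views are the founded G91-world views (Cabalar et al. 2019a). Fandinno (2019) showed that FAEEL satisfies splitting. Yet FAEEL keeps both world views of (2), and it does not fully solve recursion through $\mathbf K$ either. The program

$$a\vee b\qquad\qquad a\leftarrow \mathbf K a \tag{3}$$

has the FAEEL-world view $[\{a\}]$. Here $a$ has a derivation, but the alternative $\{b\}$ is excluded only by assuming $\mathbf K a$. The choice between the two lines remains under debate (Shen and Eiter 2020, 2025; Su 2021; Costantini and Formisano 2024).

The main contribution of this paper is a semantics that has the structural properties of both lines. We call its world views *grounded*. They satisfy splitting, foundedness and knowledge minimality, they exclude the self-supported world views of (1)–(3), and each of them is a world view under G91, G11, K15, S17 and FAEEL. To our knowledge, no earlier semantics combines splitting with knowledge minimality.

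The second contribution is to show that this semantics is determined by the existing ones. Take several copies of a program and let each subjective literal query any copy. Since the copies are identical, the answers should not change. G91 and FAEEL respect this principle, while G11, K15 and S17 do not. We prove that the greatest part of K15 that respects it is exactly the grounded semantics, and that the same is true of S17. Thus, imposing this one principle on K15 yields splitting, foundedness and minimality at once. Throughout, programs are propositional and $\mathbf K$ is applied only to literals in rule bodies.

Section 2 fixes notation and recalls the semantics and properties involved. Section 3 defines grounded world views, Section 4 proves splitting, and Section 5 proves the characterisation by copies. Section 6 treats reflexivity, default logic and complexity. Sections 7 and 8 discuss related work and conclude. Proofs not given in the text are in the appendix.

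## 2 Background

### 2.1 Programs and stable models

An *objective literal* is an atom or a truth constant preceded by at most two negations. We identify three negations with one. A *subjective literal* is an expression $\mathbf K l$, with $l$ objective, preceded by at most two negations. An occurrence of $\mathbf K l$ is *positive* if no negation precedes it, and $\mathbf M l$ abbreviates $\neg\mathbf K\neg l$.

A *program* $\Pi$ is a possibly infinite set of rules $a_1\vee\dots\vee a_n\leftarrow L_1\wedge\dots\wedge L_m$, where the $a_i$ are atoms and the $L_j$ are literals. A rule with $n=0$ is a *constraint*. We write $Q(\Pi)$ for the set of literals $l$ such that $\mathbf K l$ occurs in $\Pi$. A program is *objective* if $\mathbf K$ does not occur in it.

An *interpretation* is a set of atoms. A pair $\langle H,T\rangle$ with $H\subseteq T$ satisfies an atom $a$ if $a\in H$, and satisfies $\neg\varphi$ if $T$ classically falsifies $\varphi$. Conjunction, disjunction and constants are read as usual. The pair satisfies an objective rule if $T$ satisfies the rule classically and $H$ meets the head whenever the pair satisfies the body. A classical model $T$ of an objective program $P$ is *stable* if no $\langle H,T\rangle$ with $H\subset T$ satisfies $P$ (Pearce 2006). The set of stable models is $\mathrm{SM}[P]$. If $P$ is a union of programs over pairwise disjoint sets of atoms, its stable models are the unions of one stable model of each part.

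### 2.2 Semantics based on reducts

A *belief view* $\mathbb W$ is a non-empty set of interpretations, and $\mathrm{Kn}(\mathbb W)$ is the set of objective literals true in all its members. Three reducts of $\Pi$ with respect to $\mathbb W$ will be used. All replace $\mathbf K l$ by $\bot$ when $l\notin\mathrm{Kn}(\mathbb W)$. When $l\in\mathrm{Kn}(\mathbb W)$:

- the *G91-reduct* $\Pi^{\mathbb W}$ replaces $\mathbf K l$ by $\top$;
- the *G11-reduct* replaces positive occurrences of $\mathbf K l$ by $l$ and the others by $\top$;
- the *K15-reduct* replaces all occurrences of $\mathbf K l$ by $l$.

$\mathbb W$ is a G91-, G11- or K15-*world view* if it is the set of stable models of the corresponding reduct. It is an *S17-world view* if $\mathrm{Kn}(\mathbb W)\cap Q(\Pi)$ is $\subseteq$-minimal among the K15-world views. This is the usual presentation of S17 over stable models (Fandinno et al. 2022).

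$\mathbb W$ is an *epistemic model* of $\Pi$ if all its members satisfy $\Pi^{\mathbb W}$. The three reducts agree classically on members of $\mathbb W$, so all these world views are epistemic models.

### 2.3 Foundedness

For a set $Z$ of atoms, let $\Pi^{\mathbb W,Z}$ be like $\Pi^{\mathbb W}$, except that positive occurrences of $\mathbf K a$ with $a\in Z$ are replaced by $\bot$. Enlarging $Z$ weakens this program.

A non-empty $Z$ is *unfounded* if every $a\in Z$ has a *witness*: a pair $\langle H,T\rangle$ with $T\in\mathbb W$ and $a\in T\setminus H$ that satisfies $\Pi^{\mathbb W,Z}$. The view $\mathbb W$ is *founded* if there is no unfounded set. For epistemic models this is the notion of Cabalar et al. (2019a), whose pairs $\langle X,I\rangle$ are our $\langle T\setminus H,T\rangle$. By their Main Theorem, the *FAEEL-world views* of a program are its founded G91-world views.

The founded epistemic models are the *FEEL-world views* of Fandinno (2019). An epistemic model is an *EEL-world view* (Fariñas del Cerro et al. 2015) if there is no map $h$ on $\mathbb W$, other than the identity, such that $h(T)\subseteq T$ and $\langle h(T),T\rangle$ satisfies $\Pi^{\mathbb W,Z}$ for all $T\in\mathbb W$, where $Z=\bigcup_T (T\setminus h(T))$. Every FEEL-world view is an EEL-world view. EEL+G91 denotes the intersection of EEL and G91.

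**Observation 1.** *Let $\mathbb W$ be an epistemic model of $\Pi$ and let $H\subseteq T\in\mathbb W$. Then $\langle H,T\rangle$ satisfies the G11-reduct iff it satisfies the K15-reduct iff it satisfies $\Pi^{\mathbb W,T\setminus H}$. Consequently, $\mathbb W\subseteq \mathrm{SM}[\Pi^{\mathbb W}]$ whenever $\mathbb W$ is founded, or is a G11- or K15-world view.*

Indeed, $T$ satisfies the three programs, and their bodies have the same values in $\langle H,T\rangle$. For the consequence, a pair that satisfies $\Pi^{\mathbb W}$ also satisfies $\Pi^{\mathbb W,T\setminus H}$. If $H\subset T$, then $T\setminus H$ is unfounded and $T$ is stable for neither reduct.

### 2.4 Properties of semantics

A *semantics* $\mathcal S$ assigns a set $\mathcal S(\Pi)$ of belief views to each program. We write $\mathcal S\subseteq\mathcal S'$ if this inclusion holds for every program. The following properties are from Cabalar et al. (2019a, 2019b).

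- *Supra-S5*: every world view is an epistemic model.
- *Supra-ASP*: an objective program $\Pi$ has $\mathrm{SM}[\Pi]$ as its only world view, and has none if this set is empty.
- *Foundedness*: every world view is founded.
- *Subjective constraint monotonicity*: if $r$ is a constraint with only subjective literals, the world views of $\Pi\cup\{r\}$ are those of $\Pi$ that satisfy $r$.

Let $U$ be a set of atoms and let $\Pi$ be the disjoint union of $\Pi_b$ and $\Pi_t$. Suppose that all atoms of $\Pi_b$ are in $U$, and that atoms of $U$ occur in $\Pi_t$ only under $\mathbf K$. Let $E_U(\Pi,\mathbb W_b)$ result from $\Pi_t$ by replacing each $\mathbf K l$ with no atom outside $U$ by its truth value in $\mathbb W_b$. Put $\mathbb W_b\sqcup\mathbb W_t=\{I\cup J\mid I\in\mathbb W_b,\ J\in\mathbb W_t\}$.

**Property 1 (Epistemic splitting).** For every such decomposition, $\mathcal S(\Pi)$ consists of the views $\mathbb W_b\sqcup\mathbb W_t$ with $\mathbb W_b\in\mathcal S(\Pi_b)$ and $\mathbb W_t\in\mathcal S(E_U(\Pi,\mathbb W_b))$.

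Splitting and supra-ASP imply subjective constraint monotonicity, by placing the constraint alone in $\Pi_t$. The next two properties come from the first line of work (Shen and Eiter 2016; Su 2021; Fandinno et al. 2022).

**Property 2 (Knowledge minimality).** No program $\Pi$ has world views $\mathbb W,\mathbb W'$ with $\mathrm{Kn}(\mathbb W')\cap Q(\Pi)\subset\mathrm{Kn}(\mathbb W)\cap Q(\Pi)$.

**Property 3 (Reflexivity).** Adding any set of rules of the form $a\leftarrow\mathbf K a$ does not change the world views.

## 3 Grounded World Views

Foundedness asks why the atoms in the members of $\mathbb W$ are true. It does not ask why other interpretations are absent from $\mathbb W$. To ask this, we put some of the agent's knowledge in doubt and see whether the excluded interpretations come back.

**Definition 1.** Let $Y\subseteq\mathrm{Kn}(\mathbb W)$. A *$Y$-reduct* of $\Pi$ is formed like $\Pi^{\mathbb W}$, except that any chosen occurrences of expressions $\mathbf K l$ with $l\in Y$ are replaced by $\bot$ instead of $\top$. We say that these occurrences are *changed*. The $Y$-reduct is *positive* if all changed occurrences are positive.

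**Definition 2.** A non-empty $Y\subseteq\mathrm{Kn}(\mathbb W)$ is *doubtful* if every $l\in Y$ is false in some stable model of some $Y$-reduct. It is *positively doubtful* if these $Y$-reducts can be taken positive.

**Definition 3.** A *grounded world view* (GR-world view) is a FAEEL-world view with no doubtful set. A *weakly grounded world view* (WGR-world view) is a FAEEL-world view with no positively doubtful set.

A $Y$-reduct is also a $Y'$-reduct when $Y\subseteq Y'$, so unions of doubtful sets are doubtful. This gives a constructive reading. Start by doubting everything in $\mathrm{Kn}(\mathbb W)$, and repeatedly stop doubting the literals that hold however the doubted occurrences are evaluated. There is no doubtful set exactly when this process removes all doubt.

**Example 1.** For program (3) and $[\{a\}]$, the set $\{a\}$ is positively doubtful, since changing $\mathbf K a$ restores the stable model $\{b\}$. For (2) and $[\emptyset]$, the set $\{\neg a\}$ is doubtful, since changing $\mathbf K\neg a$ yields the stable model $\{a\}$. Programs (1), (2) and (3) have the unique grounded world views $[\emptyset]$, $[\{a\}]$ and $[\{a\},\{b\}]$, respectively.

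**Example 2.** Ignorance needs no justification. The program $\{a\leftarrow\neg\mathbf K b,\ b\leftarrow\neg\mathbf K a\}$ keeps both its world views $[\{a\}]$ and $[\{b\}]$. In the first, $\mathbf K b$ is false, so $a$ is a fact in every $Y$-reduct and belongs to no doubtful set. No occurrence can then be changed.

It matters that occurrences are changed independently. If all occurrences of $\mathbf K a$ had to agree, adding $\bot\leftarrow\neg\mathbf K a$ to (3) would remove the stable model $\{b\}$ used in Example 1. The constraint would then create a world view.

**Theorem 1.** *Every WGR-world view is a G11-world view. Every GR-world view is a G11-, K15- and S17-world view.*

*Proof.* Let $R$ be the G11-reduct of a WGR-world view $\mathbb W$, or the K15-reduct of a GR-world view $\mathbb W$. If $T\in\mathbb W$ and $\langle H,T\rangle$ satisfies $R$ with $H\subset T$, then $T\setminus H$ is unfounded by Observation 1. Hence $\mathbb W\subseteq\mathrm{SM}[R]$.

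Conversely, let $T\in\mathrm{SM}[R]$ and let $Y$ consist of the literals of $\mathrm{Kn}(\mathbb W)$ that are false in $T$. Let $P$ be the $Y$-reduct that changes exactly those occurrences of $\mathbf K l$, $l\in Y$, which $R$ replaces by $l$. In the case of G11, $P$ is positive.

In a pair $\langle H,T\rangle$, corresponding body literals of $R$ and $P$ have the same value, with one exception: $R$ may have an atom $a\in T\setminus H$ where $P$ has $\top$. So $T$ satisfies $P$, and every $\langle H,T\rangle$ that satisfies $P$ satisfies $R$. Thus $T\in\mathrm{SM}[P]$. A non-empty $Y$ would be doubtful, positively so in the case of G11. Hence $Y=\emptyset$ and $T\in\mathrm{SM}[\Pi^{\mathbb W}]=\mathbb W$.

Finally, let $\mathbb W$ be a GR-world view, and suppose that a K15-world view $\mathbb W'$ knows a proper subset of $\mathrm{Kn}(\mathbb W)\cap Q(\Pi)$ within $Q(\Pi)$. Let $Y$ be the difference. Then $\Pi^{\mathbb W'}$ is a $Y$-reduct with respect to $\mathbb W$, and $\mathbb W'\subseteq\mathrm{SM}[\Pi^{\mathbb W'}]$ by Observation 1. Every $l\in Y$ is false in a member of $\mathbb W'$. So $Y$ is doubtful, a contradiction. ∎

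The unintended world views of (1)–(3) share a simple defect: an interpretation is left out although it would be stable if it were let in. We name the absence of this defect.

**Property 4 (No self-exclusion).** If $\mathbb W$ is a world view of $\Pi$ and $T\in\mathrm{SM}[\Pi^{\mathbb W\cup\{T\}}]$, then $T\in\mathbb W$.

GR has this property. The program $\Pi^{\mathbb W\cup\{T\}}$ is a $Y$-reduct for the set $Y$ of known literals that are false in $T$. So $Y$ must be empty, and $T\in\mathrm{SM}[\Pi^{\mathbb W}]=\mathbb W$.

## 4 Epistemic Splitting for Grounded World Views

**Theorem 2.** *FAEEL, WGR and GR satisfy epistemic splitting.*

The case of FAEEL is the Main Theorem of Fandinno (2019). We include its proof because we reuse it, and for the reason given in Section 7.

*Proof.* Every $Y$-reduct $P$ of $\Pi$ consists of a part $P_b$ coming from $\Pi_b$ and a part $P_t$ coming from $\Pi_t$. They share no atoms, so

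$$\mathrm{SM}[P]=\mathrm{SM}[P_b]\sqcup\mathrm{SM}[P_t]. \tag{4}$$

*The fixpoint condition.* Suppose that $\mathbb W=\mathbb W_b\sqcup\mathbb W_t$, where the members of $\mathbb W_b$ lie in $U$ and those of $\mathbb W_t$ are disjoint from $U$. Put $E=E_U(\Pi,\mathbb W_b)$. Then $\mathbb W$ agrees with $\mathbb W_b$ on literals over $U$ and with $\mathbb W_t$ on the others, so the two parts of $\Pi^{\mathbb W}$ are $\Pi_b^{\mathbb W_b}$ and $E^{\mathbb W_t}$.

By (4), every G91-world view is such a product. Also by (4), such a product is a G91-world view iff $\mathbb W_b$ and $\mathbb W_t$ are G91-world views of $\Pi_b$ and $E$, as shown by Cabalar et al. (2019b). Fix these three world views. We show that $\mathbb W$ has an unfounded, doubtful or positively doubtful set iff $\mathbb W_b$ or $\mathbb W_t$ has one of the same kind.

*Unfounded sets.* Let $Z$ be unfounded for $\mathbb W_b$ and pick $J\in\mathbb W_t$. If $\langle H,T\rangle$ is a witness for $\Pi_b$, then $\langle H\cup J,T\cup J\rangle$ is one for $\Pi$, because $J$ satisfies $\Pi_t^{\mathbb W}$ and hence the weaker $\Pi_t^{\mathbb W,Z}$. If $Z$ is unfounded for $\mathbb W_t$, extend its witnesses by some $I\in\mathbb W_b$ in the same way.

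Conversely, let $Z$ be unfounded for $\mathbb W$. If $Z$ meets $U$, restricting the witnesses to $U$ shows that $Z\cap U$ is unfounded for $\mathbb W_b$. Otherwise $\Pi_t^{\mathbb W,Z}=E^{\mathbb W_t,Z}$, and restricting the witnesses to the complement of $U$ shows that $Z$ is unfounded for $\mathbb W_t$.

*Doubtful sets.* Let $Y$ be doubtful for $\mathbb W_b$. Its literals are over $U$, since any other literal has the same value in all subsets of $U$. Hence $Y\subseteq\mathrm{Kn}(\mathbb W)$. Extend a $Y$-reduct $P_b$ of $\Pi_b$ to $\Pi$ by changing nothing in $\Pi_t$. By (4), the result has the stable models $\mathrm{SM}[P_b]\sqcup\mathbb W_t$. As $\mathbb W_t\neq\emptyset$, the set $Y$ is doubtful for $\mathbb W$. If $Y$ is doubtful for $\mathbb W_t$, argue in the same way, changing nothing in $\Pi_b$.

Conversely, let $Y$ be doubtful for $\mathbb W$, and let $Y_U$ be the set of its literals over $U$. For each $Y$-reduct $P$, the part $P_b$ is a $Y_U$-reduct of $\Pi_b$. If $Y_U\neq\emptyset$, then (4) shows that $Y_U$ is doubtful for $\mathbb W_b$. If $Y_U=\emptyset$, each $P_t$ is a $Y$-reduct of $E$, and (4) shows that $Y$ is doubtful for $\mathbb W_t$. All these constructions preserve positivity. ∎

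## 5 Replication

A subjective literal is about the world view as a whole and not about the stable model under construction. It should therefore make no difference if it is answered by another agent with the same program and the same world view.

**Definition 4.** Let $N$ be a non-empty set. For each atom $a$ and each $i\in N$, take a new atom $a^i$, and extend this notation to literals. A *replica* $\Pi^*$ of $\Pi$ on $N$ consists of one copy of $\Pi$ for each $i\in N$. In copy $i$, every atom $a$ outside $\mathbf K$ becomes $a^i$. Every occurrence of $\mathbf K l$ becomes $\mathbf K l^j$, where $j\in N$ may depend on $i$ and on the occurrence. We say that the occurrence *points to* $j$.

An interpretation $T^*$ of the new atoms is identified with the tuple of its components $T^*[i]=\{a\mid a^i\in T^*\}$. We write $\mathbb W^N$ for the set of tuples whose components are all in $\mathbb W$. Note that $l^j\in\mathrm{Kn}(\mathbb W^N)$ iff $l\in\mathrm{Kn}(\mathbb W)$.

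**Property 5 (Replication invariance).** For every replica $\Pi^*$ of $\Pi$ on $N$, we have $\mathbb W\in\mathcal S(\Pi)$ iff $\mathbb W^N\in\mathcal S(\Pi^*)$.

**Definition 5.** The *core* of $\mathcal S$ assigns to $\Pi$ the views $\mathbb W$ such that $\mathbb W^N\in\mathcal S(\Pi^*)$ for every $N$ and every replica $\Pi^*$ on $N$.

The core of $\mathcal S$ contains every replication-invariant semantics contained in $\mathcal S$.

**Example 3.** The program $\{a\vee b,\ \bot\leftarrow\neg\mathbf K a\}$ has the K15-world view $\mathbb W=[\{a\}]$, which violates splitting. Take two copies, and let both constraints point to the first. The K15-reduct with respect to $\mathbb W^{\{1,2\}}$ is $\{a^1\vee b^1,\ a^2\vee b^2,\ \bot\leftarrow\neg a^1\}$. It has the stable model $\{a^1,b^2\}\notin\mathbb W^{\{1,2\}}$, so $\mathbb W$ is not in the core of K15.

We compute the cores from three auxiliary results.

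**Proposition 1.** *G91, FAEEL, WGR and GR are replication invariant.*

The other two show that a replica can gather the many witnesses of an unfounded or doubtful set into a single interpretation.

**Proposition 2.** *If an epistemic model $\mathbb W$ of $\Pi$ is not founded, there are a replica $\Pi^*$ on some $N$ and sets $H^*\subset T^*\in\mathbb W^N$ such that $\langle H^*,T^*\rangle$ satisfies $(\Pi^*)^{\mathbb W^N,\,T^*\setminus H^*}$.*

**Proposition 3.** *Let $\mathbb W\subseteq\mathrm{SM}[\Pi^{\mathbb W}]$ and $Y\subseteq\mathrm{Kn}(\mathbb W)$. Let $T_i$, for $i\in I$, be stable models of $Y$-reducts $P_i$ such that each $l\in Y$ is false in some $T_i$. Then there are a replica $\Pi^*$ on some $N\supseteq I$ and an interpretation $T^*$, with $T^*[i]=T_i$ for all $i\in I$, such that:*

1. *$T^*$ is a stable model of $(\Pi^*)^{\mathbb W^N\cup\{T^*\}}$;*
2. *if $\mathbb W$ is a K15-world view of $\Pi$, then $T^*$ is a stable model of the K15-reduct of $\Pi^*$ with respect to $\mathbb W^N$;*
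3. *the same holds for G11, provided that all $P_i$ are positive.*

**Theorem 3.** *The core of G91 is G91. The core of FAEEL and of EEL+G91 is FAEEL. The core of G11 is WGR. The core of K15 and of S17 is GR. These cores all satisfy epistemic splitting, and*

$$\mathrm{GR}\subsetneq\mathrm{WGR}\subsetneq\mathrm{FAEEL}\subsetneq\mathrm{G91}.$$

*Proof.* By Proposition 1, Theorem 1 and the inclusion of FAEEL in EEL+G91, each core contains the semantics claimed. For the converse, note that a replica with one copy is a renaming of $\Pi$, so each of these cores is contained in its semantics. This settles G91 and FAEEL.

Let $\mathbb W$ be in the core of EEL+G91. If it were not founded, take the pair of Proposition 2. The map that sends $T^*$ to $H^*$ and fixes the other members of $\mathbb W^N$ would show that $\mathbb W^N$ is not an EEL-world view. So $\mathbb W$ is a FAEEL-world view.

Now let $\mathbb W$ be in the core of K15. By Observation 1, $\mathbb W\subseteq\mathrm{SM}[\Pi^{\mathbb W}]$. If $\mathbb W$ were not founded, Proposition 2 and Observation 1 would give a member of $\mathbb W^N$ that is not stable for the K15-reduct of a replica. So $\mathbb W$ is founded.

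In the situation of Proposition 3, item 2 gives $T^*\in\mathbb W^N$, so every $T_i$ belongs to $\mathbb W$. Apply this first with $Y=\emptyset$ and one stable model of $\Pi^{\mathbb W}$. It follows that $\mathbb W=\mathrm{SM}[\Pi^{\mathbb W}]$. Apply it next to a doubtful set $Y$. Then some member of $\mathbb W$ falsifies a literal of $\mathrm{Kn}(\mathbb W)$, which is impossible. Hence $\mathbb W$ is a GR-world view.

The argument for G11 is the same, with positive reducts and item 3. The case of S17 follows from $\mathrm{GR}\subseteq\mathrm{S17}\subseteq\mathrm{K15}$. Splitting follows from Theorem 2 and its proof. Programs (2), (3) and (1), in this order, show that the inclusions are strict. ∎

We can now collect the results. Item 4 characterises GR without reference to any other semantics.

**Main Theorem.**

1. *GR satisfies supra-S5, supra-ASP, subjective constraint monotonicity, epistemic splitting, foundedness and knowledge minimality.*
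2. *Every GR-world view is a world view under G91, G11, K15, S17 and FAEEL.*
3. *GR is the greatest replication-invariant semantics contained in K15, and the greatest one contained in S17.*
4. *GR is the greatest semantics that satisfies supra-S5, foundedness, no self-exclusion and replication invariance.*

*Proof.* Item 2 follows from the definition and Theorem 1. It gives supra-S5, foundedness and knowledge minimality. If $\Pi$ is objective, all its $Y$-reducts and all the programs $\Pi^{\mathbb W,Z}$ equal $\Pi$. A non-empty $\mathrm{SM}[\Pi]$ therefore has no unfounded or doubtful set, which gives supra-ASP. Theorem 2 completes item 1. Item 3 follows from Proposition 1 and Theorem 3.

We have seen that GR has the four properties in item 4. Let $\mathcal S$ have them too, and let $\mathbb W\in\mathcal S(\Pi)$. By Observation 1, $\mathbb W\subseteq\mathrm{SM}[\Pi^{\mathbb W}]$. In the situation of Proposition 3, replication invariance gives $\mathbb W^N\in\mathcal S(\Pi^*)$. Item 1 of that proposition and no self-exclusion then give $T^*\in\mathbb W^N$. As in the proof of Theorem 3, it follows that $\mathbb W=\mathrm{SM}[\Pi^{\mathbb W}]$ and that no set is doubtful. ∎

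## 6 Reflexivity, Default Logic and Complexity

### 6.1 Reflexivity

No semantics contained in G91 satisfies both supra-ASP and reflexivity. The program $\{a\leftarrow\neg b,\ b\leftarrow\neg a\wedge c,\ c\leftarrow a\}$ has the single stable model $\{a,c\}$. After adding $c\leftarrow\mathbf K c$, the view $[\{a,c\}]$ is not a G91-world view, since the fact $c$ makes $\{b,c\}$ stable too. A small change to our definition removes this obstacle.

**Definition 6.** A *guarded* $Y$-reduct is obtained from a $Y$-reduct by putting $a\vee\neg a$ in place of each $\top$ that came from a positive occurrence of $\mathbf K a$, with $a$ an atom. A belief view $\mathbb W$ is an *RGR-world view* if it is the set of stable models of the guarded $\emptyset$-reduct, it is founded, and no set is doubtful when guarded reducts are used in Definition 2.

**Theorem 4.** *RGR is contained in G11, K15 and S17. It satisfies supra-S5, supra-ASP, subjective constraint monotonicity, epistemic splitting, foundedness, knowledge minimality and reflexivity. Under GR, adding rules $a\leftarrow\mathbf K a$ never creates a world view.*

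In GR and RGR, an objective part of a program may be replaced by any objective program with the same models $\langle H,T\rangle$, since that part appears unchanged in every reduct. This does not extend to rules with subjective literals, and the next result shows that the loss is unavoidable.

**Proposition 4.** *Let $\mathcal S$ satisfy supra-ASP and subjective constraint monotonicity. Suppose that it gives the same world views to programs that are intuitionistically equivalent when each $\mathbf K l$ is read as an atom. Then $[\emptyset]$ is a world view of (2), and adding $a\leftarrow\mathbf K a$ to $\{a\leftarrow\neg\neg a\}$ creates the world view $[\{a\}]$.*

*Proof.* The program $\{a\leftarrow\mathbf M a,\ \bot\leftarrow\mathbf M a\}$ is equivalent to $\{\bot\leftarrow\mathbf M a\}$, which has the world view $[\emptyset]$. The program $\{a\leftarrow\neg\neg a,\ a\leftarrow\mathbf K a,\ \bot\leftarrow\neg\mathbf K a\}$ is equivalent to $\{a,\ \bot\leftarrow\neg\mathbf K a\}$, which has the world view $[\{a\}]$. Removing the constraints preserves these world views. The only world view of $\{a\leftarrow\neg\neg a\}$ is $[\emptyset,\{a\}]$. ∎

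Thus no semantics that depends only on the models of a program in an intuitionistic modal logic can keep these two properties and also solve both recursion problems.

### 6.2 Default logic

Adding excluded middle to FAEEL gives Moore's autoepistemic logic (Fandinno 2019), which has self-supported beliefs. For GR, we obtain the default logic of Reiter (1980).

Consider a finite default theory $(D,F)$ over a finite signature. Let $F$ be a set of clauses, and let each default have the form $l_1\wedge\dots\wedge l_m: k_1,\dots,k_n\,/\,C$, where the $l_i$ and $k_j$ are atoms or negated atoms and $C$ is a clause. Write $\overline C$ for the conjunction of the complements of the literals of $C$. The program $\Pi(D,F)$ contains $a\leftarrow\neg\neg a$ for each atom, $\bot\leftarrow\overline C$ for each $C\in F$, and, for each default, the rule

$$\bot\leftarrow\overline C\wedge\mathbf K l_1\wedge\dots\wedge\mathbf K l_m\wedge\mathbf M k_1\wedge\dots\wedge\mathbf M k_n .$$

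**Theorem 5.** *For such theories, the GR-world views of $\Pi(D,F)$ are exactly the sets of models of the consistent extensions of $(D,F)$.*

### 6.3 Complexity

For G91, world view existence is $\Sigma^p_3$-complete (Truszczyński 2011). Although GR is determined by all replicas of a program, it is no harder.

**Theorem 6.** *Deciding whether a finite program has a GR-world view is $\Sigma^p_3$-complete.*

## 7 Related Work

Table 1 compares the semantics. All of them satisfy supra-S5 and supra-ASP.

| | G91 | G11 | K15 | S17 | FAEEL | GR | RGR |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| Subjective constraint monotonicity | ✓ | ✓ | | | ✓ | ✓ | ✓ |
| Epistemic splitting | ✓ | | | | ✓ | ✓ | ✓ |
| Foundedness | | | | | ✓ | ✓ | ✓ |
| Knowledge minimality | | | | ✓ | | ✓ | ✓ |
| Reflexivity | | ✓ | ✓ | | | | ✓ |

*Table 1. Properties of the semantics.*

For the earlier semantics, the first three rows are taken from Fandinno (2019). Program (2) refutes minimality for G91, G11 and FAEEL. For K15 it is refuted by

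$$a\vee b\qquad a\leftarrow\mathbf K b\qquad b\leftarrow\mathbf K a, \tag{5}$$

which has the world views $[\{a\},\{b\}]$ and $[\{a,b\}]$. S17 is not reflexive because new rules enlarge $Q(\Pi)$: it rejects $[\{a,b\}]$ for (5) plus $c\leftarrow\neg\mathbf K a$, but accepts it once $c\leftarrow\mathbf K c$ is added.

The closest earlier work is Fandinno (2019). Replicas were suggested by its observation that EEL allows one witness per member of a view, while FEEL allows several. That paper also states that FEEL, EEL and EEL+G91 satisfy splitting, and these statements need correction.

- For $\{a\vee b,\ c\vee d\}$, the view $[\{a,c\},\{b,d\}]$ is a FEEL- and EEL-world view but is not a product.
- Under EEL+G91, (5) has the world view $[\{a,b\}]$. After adding $c\vee d$, the product $[\{a,b,c\},\{a,b,d\}]$ is refuted by the map that sends its members to $\{a,c\}$ and $\{b,d\}$.

The main result of that paper, on FAEEL, is correct, as the proof of Theorem 2 confirms.

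Doubtful sets adapt the unfounded sets of Cabalar et al. (2019a) by allowing witnesses outside the world view. The underlying idea of groundedness goes back to Konolige (1988), and was developed algebraically by Denecker et al. (2003) and Bogaerts et al. (2015). Vennekens et al. (2006) proved splitting results in that algebraic setting. Theorem 5 is the counterpart here of the analysis of default logic by Denecker et al. (2003). In our setting, an upper layer may leave a reduct without stable models, and the independent evaluation of occurrences prevents this from affecting the lower layer.

Other responses to the conflict give up or alter the structural properties. Kahl and Leclerc (2018) add a separate kind of constraint. Costantini and Formisano (2024) replace splitting by a top-down property. The rational world views of Shen and Eiter (2025) minimise knowledge but satisfy neither constraint monotonicity nor foundedness. One could also force splitting on K15 by evaluating the components of the dependency graph in turn, but the result would depend on tautologies. It would give no world view to $\{a\vee b,\ c\leftarrow\mathbf K a,\ \bot\leftarrow\neg c\}$, and would give $[\{a,c\}]$ after adding $a\leftarrow a\wedge c$.

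Two limits of GR should be noted. First, it rejects the world views that Shen and Eiter (2020) defend against splitting and foundedness, such as the one in Example 3. We show that their minimality principle is compatible with those properties, not that their examples are. Second, GR does not reason by cases on doubted knowledge. The program $\{c\vee d,\ \bot\leftarrow c\wedge\neg\mathbf K d,\ \bot\leftarrow c\wedge\neg\neg\mathbf K d\}$ has no grounded world view, although the five earlier semantics in Table 1 accept $[\{d\}]$. By the Main Theorem, any replication-invariant part of K15 must reject it too.

## 8 Conclusions

For propositional epistemic logic programs, epistemic splitting and foundedness are compatible with knowledge minimality and with the intended treatment of recursion through $\mathbf K$ and $\mathbf M$. Grounded world views achieve this within the common part of G91, G11, K15, S17 and FAEEL, and a guarded variant adds reflexivity. They are exactly what remains of K15, and of S17, when a query may be answered by any copy of the program. We have not determined the core of the autoepistemic equilibrium models of Fariñas del Cerro et al. (2015), and we leave open the extension to theories with nested modalities or with $\mathbf K$ in rule heads.

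## Appendix A Proofs of Results

**Proof of Proposition 1.** The program $(\Pi^*)^{\mathbb W^N}$ is a disjoint union of renamings of $\Pi^{\mathbb W}$. Its stable models are the tuples of stable models of $\Pi^{\mathbb W}$, which proves the claim for G91. It remains to transfer unfounded and doubtful sets in both directions.

Let $Z$ be unfounded for $\mathbb W$, and put $Z^*=\{a^j\mid a\in Z,\ j\in N\}$. Then $(\Pi^*)^{\mathbb W^N,Z^*}$ is a disjoint union of renamings of $\Pi^{\mathbb W,Z}$. Repeating a witness for $a$ in every component gives a witness for each $a^j$.

Conversely, let $Z^*$ be unfounded for $\mathbb W^N$, and put $Z=\{a\mid a^j\in Z^*\text{ for some }j\}$. Up to renaming, $\Pi^{\mathbb W,Z}$ is weaker than each copy in $(\Pi^*)^{\mathbb W^N,Z^*}$. So the $j$-th component of a witness for $a^j$ is a witness for $a$.

Let $Y$ be doubtful for $\mathbb W$, and put $Y^*=\{l^j\mid l\in Y,\ j\in N\}$. Suppose that a stable model $T$ of a $Y$-reduct $P$ falsifies $l$. In every copy, change the same occurrences as $P$ does. This gives a $Y^*$-reduct of $\Pi^*$. The constant tuple with value $T$ is a stable model of it and falsifies each $l^j$.

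Conversely, let $Y^*$ be doubtful for $\mathbb W^N$, and put $Y=\{l\mid l^j\in Y^*\text{ for some }j\}$. Every $Y^*$-reduct of $\Pi^*$ is a disjoint union of renamed $Y$-reducts of $\Pi$. If one of its stable models falsifies $l^j$, the $j$-th component is a stable model of a $Y$-reduct and falsifies $l$. Both constructions preserve positivity. ∎

**Proof of Proposition 2.** Let $Z$ be unfounded, with a witness $\langle H_a,T_a\rangle$ for each $a\in Z$, and take $N=Z$. In every copy, let each occurrence of $\mathbf K a$ with $a\in Z$ point to copy $a$. The other occurrences may point anywhere.

Put $H^*=(H_a)_{a\in Z}$ and $T^*=(T_a)_{a\in Z}$. Then $T^*\in\mathbb W^N$, and $T^*\setminus H^*$ contains the $a$-th copy of each $a\in Z$. So each copy in $(\Pi^*)^{\mathbb W^N,\,T^*\setminus H^*}$ is, up to renaming, weaker than $\Pi^{\mathbb W,Z}$. Every component of $\langle H^*,T^*\rangle$ satisfies the latter program. ∎

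**Proof of Proposition 3.** Let $N=I\cup\{0\}$ with $0\notin I$, and pick $T_0\in\mathbb W$. For each $l\in Y$, choose $w(l)\in I$ such that $l$ is false in $T_{w(l)}$. In copy $0$, all occurrences point to $0$. In copy $i\in I$, an occurrence of $\mathbf K l$ points to $w(l)$ if $P_i$ changes it, and to $0$ otherwise. Put $T^*=(T_i)_{i\in N}$.

For item 1, note that $l^0$ is known in $\mathbb W^N\cup\{T^*\}$ iff $l\in\mathrm{Kn}(\mathbb W)$, whereas $l^{w(l)}$ is not known there. So $(\Pi^*)^{\mathbb W^N\cup\{T^*\}}$ is the disjoint union of renamings of $\Pi^{\mathbb W}$ and of the $P_i$. Hence $T^*$ is a stable model of it.

For items 2 and 3, let $R^*$ be the K15- or G11-reduct of $\Pi^*$ with respect to $\mathbb W^N$. Consider any $H^*\subseteq T^*$ with $H^*[0]=T_0$. In copy $i\in I$ of $R^*$, an occurrence of $\mathbf K l$ has been replaced as follows.

- If $P_i$ changes it, it has become $l^{w(l)}$, which is false in $T^*$. For G11, this uses the fact that the occurrence is positive.
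- If it is unchanged and $l\notin\mathrm{Kn}(\mathbb W)$, it has become $\bot$.
- If it is unchanged and $l\in\mathrm{Kn}(\mathbb W)$, it has become $\top$ or $l^0$. Both are true in $\langle H^*,T^*\rangle$ and in $T^*$.

Therefore $\langle H^*,T^*\rangle$ satisfies copy $i$ of $R^*$ iff $\langle H^*[i],T_i\rangle$ satisfies $P_i$.

Copy $0$ of $R^*$ is a renaming of the corresponding reduct of $\Pi$, of which $T_0$ is a stable model. Taking $H^*=T^*$ shows that $T^*$ satisfies $R^*$. Now let any $\langle H^*,T^*\rangle$ satisfy $R^*$. Copy $0$ forces $H^*[0]=T_0$, and then the stability of $T_i$ for $P_i$ forces $H^*[i]=T_i$ for each $i\in I$. So $T^*$ is stable. ∎

**Proof of Theorem 4.** A guard $a\vee\neg a$ holds in $\langle H,T\rangle$ iff $a\notin T\setminus H$. In particular it is classically true, which gives supra-S5. Foundedness holds by definition, and supra-ASP holds as for GR.

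*Containment and minimality.* We follow the proof of Theorem 1, with $R$ either reduct. The inclusion $\mathbb W\subseteq\mathrm{SM}[R]$ used only that $\mathbb W$ is a founded epistemic model. For the other inclusion, the guarded version of $P$ is satisfied by the same pairs $\langle H,T\rangle$ as $R$. So $T$ is stable for it, and the argument ends as before. For the same reason, each member of a K15-world view $\mathbb W'$ is stable for the guarded version of $\Pi^{\mathbb W'}$. Thus the argument for S17 also applies, and knowledge minimality follows.

*Splitting.* Let $P$ be a guarded reduct of $\Pi$, with parts $P_b$ and $P'$. Let $P_t$ result from $P'$ by replacing the guards on atoms of $U$ by $\top$. The proof of Theorem 2 applies with these $P_b$ and $P_t$ once (4) is established. This is an instance of splitting in the sense of Lifschitz and Turner (1994), which we check directly.

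Write $T_b=T\cap U$ and $T_t=T\setminus U$. Classically, $T$ satisfies $P$ iff $T_b$ satisfies $P_b$ and $T_t$ satisfies $P_t$. Assume that this holds. For $H\subseteq T$ we have two facts:

- if $H\cap U=T_b$, then $\langle H,T\rangle$ satisfies $P$ iff $\langle H\setminus U,T_t\rangle$ satisfies $P_t$;
- if $H\setminus U=T_t$, then $\langle H,T\rangle$ satisfies $P$ iff $\langle H\cap U,T_b\rangle$ satisfies $P_b$, because the heads of $P'$ are outside $U$.

So if $T$ is stable, then $T_t$ and $T_b$ are stable. Conversely, if they are stable and $\langle H,T\rangle$ satisfies $P$, then $P_b$ forces $H\cap U=T_b$, and the first fact forces $H=T$. This proves (4), and with it splitting and subjective constraint monotonicity.

*Reflexivity.* Let $\Pi'=\Pi\cup\{a\leftarrow\mathbf K a\mid a\in A\}$ and fix $\mathbb W$. A set unfounded for $\Pi'$ is unfounded for $\Pi$. Conversely, given an unfounded set for $\Pi$ and its witnesses $\langle H,T\rangle$, let $Z$ be the union of their sets $T\setminus H$. These pairs still satisfy $\Pi^{\mathbb W,Z}$, and each $H$ contains all known atoms outside $Z$. So $Z$ is unfounded for $\Pi'$. Thus foundedness is the same for both programs.

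In a guarded reduct, $a\leftarrow\mathbf K a$ becomes either the tautology $a\leftarrow\bot$ or the rule $a\leftarrow a\vee\neg a$, which is equivalent to $\bot\leftarrow\neg a$. Hence the stable models of guarded $Y$-reducts of $\Pi'$ are those of guarded $Y$-reducts of $\Pi$ that contain $A\cap(\mathrm{Kn}(\mathbb W)\setminus Y)$.

Let $Y$ be the union of all sets that are doubtful for $\Pi$ in the guarded sense. Every stable model of a guarded $Y$-reduct of $\Pi$ satisfies $\mathrm{Kn}(\mathbb W)\setminus Y$, since a falsified literal could otherwise be added to $Y$. For this $Y$, therefore, the two programs give the same stable models. If $Y\neq\emptyset$, it is doubtful for both, and $\mathbb W$ is a world view of neither. If $Y=\emptyset$, neither has a doubtful set, and their guarded $\emptyset$-reducts have the same stable models. So $\mathrm{RGR}(\Pi')=\mathrm{RGR}(\Pi)$.

*The claim on GR.* Let $\mathbb W\in\mathrm{GR}(\Pi')$, and let $Y$ be the union of the sets doubtful for $\Pi$, now without guards. As above, each stable model of a $Y$-reduct of $\Pi$ satisfies $\mathrm{Kn}(\mathbb W)\setminus Y$. It stays stable when atoms that it contains are added as facts, so it is a stable model of a $Y$-reduct of $\Pi'$. Hence $Y=\emptyset$ and $\mathrm{SM}[\Pi^{\mathbb W}]\subseteq\mathbb W$. Since $\mathbb W$ is a founded epistemic model of $\Pi$, Observation 1 gives the other inclusion. ∎

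**Proof of Theorem 5.** Fix a belief view $\mathbb W$ over the signature. Let $\Lambda$ be the set of atoms and negated atoms in $\mathrm{Kn}(\mathbb W)$. Call a default *enabled* if each of its justifications holds in some member of $\mathbb W$.

For a set $A$ of atoms and negated atoms, let $F_A$ consist of $F$ and the conclusions of the enabled defaults whose prerequisite literals are all in $A$. Let $c(A)$ be the set of atoms and negated atoms entailed by $F_A$. The map $c$ is monotone. Let $A_0$ be its least fixpoint.

Reiter's operator sends the theory of $\mathbb W$ to the deductive closure of $F_{A_0}$. So $\mathbb W$ is the set of models of an extension iff it is the set of models of $F_{A_0}$. Equivalently, it is the set of models of $F_\Lambda$ and $\Lambda=A_0$.

Because of the rules $a\leftarrow\neg\neg a$, the view $\mathbb W$ is founded, and the stable models of each $Y$-reduct are its classical models over the signature. Thus $\mathbb W$ is a FAEEL-world view iff it is the set of models of $F_\Lambda$. Assume that it is, so that $c(\Lambda)=\Lambda$.

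The weakest $Y$-reduct changes all positive occurrences that may be changed and no others. Its models are those of $F_{\Lambda\setminus Y}$. If $Y$ is doubtful, it must meet $\Lambda$, since otherwise these models all belong to $\mathbb W$. Moreover, $c(\Lambda\setminus Y)\subseteq\Lambda\setminus Y$. Hence $A_0\subseteq\Lambda\setminus Y$ and $A_0\neq\Lambda$. Conversely, if $A_0\neq\Lambda$, then $\Lambda\setminus A_0$ is doubtful, because $F_{A_0}$ entails none of its literals. ∎

**Proof of Theorem 6.** *Membership.* Guess $\Phi\subseteq Q(\Pi)$. Let $P$ replace $\mathbf K l$ by $\top$ for $l\in\Phi$ and by $\bot$ otherwise, and put $\mathbb W=\mathrm{SM}[P]$. With a $\Sigma^p_2$ oracle, check that $\mathbb W\neq\emptyset$ and $\mathrm{Kn}(\mathbb W)\cap Q(\Pi)=\Phi$. This verifies that $\mathbb W$ is a G91-world view.

If $Y$ is doubtful, so is $Y\cap\Phi$. Indeed, both sets have the same reducts, and $Y\cap\Phi$ is non-empty because the stable models of $\Pi^{\mathbb W}$ falsify no known literal. Start with $Y=\Phi$ and repeatedly delete the literals that are false in no stable model of any $Y$-reduct. Each test is a $\Sigma^p_2$ query, which guesses the changed occurrences and the model. By monotonicity, the process ends with the empty set iff there is no doubtful set.

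Unfounded sets are detected in the same way. Start with all atoms of $\Pi$ and repeatedly delete those without a witness, which is again a $\Sigma^p_2$ query. There are polynomially many queries in total.

*Hardness.* It is $\Sigma^p_3$-complete to decide formulas $\exists\vec x\,\neg\exists\vec y\,\forall\vec z\,\psi$ with $\psi$ in disjunctive normal form. For each $x$ in $\vec x$, take the rules $x\leftarrow\neg\mathbf K x'$ and $x'\leftarrow\neg\mathbf K x$. By Example 2 and splitting, their GR-world views correspond to the assignments to $\vec x$.

On top of them, place the saturation program of Eiter and Gottlob (1995). It has the rules $y\vee y'$, $z\vee z'$, $z\leftarrow w$ and $z'\leftarrow w$ for all $y$ in $\vec y$ and $z$ in $\vec z$. It also has a rule $w\leftarrow t$ for each term $t$ of $\psi$. In these bodies, a negated variable $\neg v$ is written $v'$, and $x,x'$ are then written $\mathbf K x,\mathbf K x'$.

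For a fixed assignment to $\vec x$, this layer reduces to an objective program without negation or constraints. It has stable models, and one of them contains $w$ iff $\exists\vec y\,\forall\vec z\,\psi$ holds. Finally, add $\bot\leftarrow\mathbf M w$. By splitting, supra-ASP and subjective constraint monotonicity, the whole program has a GR-world view iff the given formula is true. ∎
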